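# Emergency Landing Flight Envelopes with Many Violation Budgets: An Approximation Scheme and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded safety lets an aircraft leave its nominal region during an emergency landing, provided the accumulated violation cost stays within a budget. An aircraft has many components, however, and the remaining life of one cannot be transferred to another. This paper studies the robust landing envelope with $K$ separate budgets, each of which may be exceeded by a factor $\kappa>1$. For Lipschitz nonlinear plants of fixed dimension, we give a deterministic algorithm that tests membership, up to a prescribed tolerance on the hard constraint and the target, and returns a controller. It runs in time $(\kappa/(\kappa-1))^{O(K)}N^{O(1)}$, where $N$ bounds the problem data, the inverse tolerances and the growth of perturbations. Under the randomized exponential time hypothesis, $O(K)$ cannot be replaced by $o(K)$ for any sufficiently regular choice of $\kappa=\kappa(K)$ that makes the first factor superpolynomial in $K$. This holds even for an eleven-state linear time-invariant plant with polytopic constraints and convex costs. In particular, polynomial time allows a factor of order $K/\log K$ and, under the same hypothesis, no factor of smaller order. The same bounds hold for a feasibility version of tuning the $K$ weights of a single violation cost.

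**Index Terms:** Hamilton–Jacobi reachability, soft constraints, flight envelope, differential games, computational complexity.

## I. Introduction

An emergency landing flight envelope is the set of states from which touchdown can be guaranteed despite disturbances. Mballo, Ferguson, Jang, Lee and Tomlin [1], building on [2], compute such envelopes under a graded notion of safety. Critical states are forbidden, and degraded states incur a running cost whose integral must respect a budget. They tune a one-parameter cost by bisection, solving one Hamilton–Jacobi (HJ) equation per iterate.

The motivation in [1] is to tie the cost to the condition of the aircraft, such as the fatigue life left in its components. A single budget does this imperfectly, because it lets the controller spend the reserve of one component on another. There are two natural remedies. One is to give each of $K$ components its own budget. The other is to keep one budget and tune $K$ weights in the cost. Multi-parameter tuning and scalable computation are both left open in [1].

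Each additional budget adds a dimension to the HJ equation. Adding up the normalized costs avoids this, but may lose a factor $K$. Two questions follow: *(i)* how much computation is needed to do better, and *(ii)* whether linear dynamics and convex costs make the task easier. We answer both in terms of one exponent,

$$E(K,\kappa):=K\log_2\frac{\kappa}{\kappa-1},\tag{1}$$

where $\kappa$ is the permitted budget overrun factor. It is of order $K\log(1/\epsilon)$ when $\kappa=1+\epsilon$ with $\epsilon$ small, and of order $K/\kappa$ when $\kappa\ge2$.

### A. Relevant Literature

HJ methods for reachability and reach-avoid games are developed in [3], [4], and the budget-state formulation for soft constraints in [1], [2]. The closest discrete model is the multi-weighted reachability game of Brihaye and Goeminne [5]. They prove that the exact problem is PSPACE-complete and give a pseudo-polynomial algorithm for fixed $K$. Classical multi-objective approximation schemes [6] have running times whose degree in the instance size grows with $K$. Without an adversary, paths with many budgets admit polylogarithmic approximation in quasi-polynomial time [7]. Adjustable robust linear programming is NP-hard when the dimensions are unbounded [8]. These results do not determine the trade-off between accuracy and time for games, or say whether convex games of fixed dimension are easier.

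Several tools used here are known. Unbiased rounding underlies Markov chain approximations [9] and approximate counting [10]. We also use pessimistic estimators [11], extremal aiming [12] and Blackwell approachability [13]. The hashing step in the lower bound follows an idea of Marx [14] for minimum monotone satisfying assignment; see [15], [16] for later work on that problem. Amplifying gaps with disperser-like codes goes back at least to Umans [17].

### B. Contributions of this paper

- We approximate finite acyclic games with $K$ nonnegative costs in a number of operations that is linear in the size of the game, with overhead $2^{O(1+E)}K$. The method keeps coarse random budget counters and lets each player request a limited number of refinements (Theorem 1).
- We deduce a $2^{O(E)}N^{O(1)}$ algorithm for the envelope, and for feasibility of weight tuning, for nonlinear plants satisfying Assumption 1 (Theorem 2).
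- Assuming the randomized exponential time hypothesis, we show that the exponent is optimal up to a constant factor, for regular choices of $\kappa(K)$ with $E/\log K\to\infty$. This holds already for a linear plant with convex costs (Theorem 3).

### C. Outline

Section II states the problems. Section III addresses question *(i)* with the algorithm. Section IV gives the matching lower bound and addresses question *(ii)*. Section V concludes, and the appendices contain the proofs.

## II. Problem Formulation

### A. Dynamics and Strategies

Consider

$$\dot{\mathrm x}(t)=f(\mathrm x(t),\mathbf a(t),\mathbf b(t)),\qquad t\in[0,T],\quad \mathrm x(0)=x\in\mathbb R^n.\tag{2}$$

Player A chooses a measurable control $\mathbf a$ with values in $\mathbb A$. As in [1], Player B chooses a nonanticipative strategy $\delta\in\Delta$, which produces a disturbance $\mathbf b=\delta[\mathbf a]$ with values in $\mathbb B$.

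A *sampled-data controller* fixes the control on each interval of a finite partition using the observations made up to the start of that interval. Against any $\delta$, it determines a control signal by induction over the intervals.

### B. Hard Constraints and Component Budgets

The admissible region is $\mathbb C_1=\{g_{\mathbb C}\le0\}$, and the target is $\mathbb T=\{g_{\mathbb T}\le0\}$. Component $j\in\{1,\dots,K\}$ has a violation cost $\ell_j\ge0$, scaled so that its budget is $1$. The nominal region is the part of $\mathbb C_1$ where all costs vanish. Any requirement to land in it is included in $\mathbb T$. Write

$$J_j(\tau):=\int_0^\tau\ell_j(\mathrm x(t))\,dt.$$

Costs that are Lipschitz in time are covered by adding a clock state. Let $\Sigma_K$ be the probability simplex in $\mathbb R^K$.

**Definition 1.** For $Q,\sigma\ge0$, the envelope $\mathcal{RA}^\sigma_Q$ consists of the states $x$ such that, for every $\delta\in\Delta$, there are $\mathbf a$ and $\tau\in[0,T]$ with

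$$g_{\mathbb T}(\mathrm x(\tau))\le\sigma,\qquad \max_{t\le\tau}g_{\mathbb C}(\mathrm x(t))\le\sigma,\qquad \max_jJ_j(\tau)\le Q.$$

For $\lambda\in\Sigma_K$, the set $\mathcal{RA}^\sigma_{Q;\lambda}$ is defined by replacing the last condition with $\lambda\cdot J(\tau)\le Q$. The superscript is omitted when $\sigma=0$.

Thus $\mathcal{RA}_{Q;\lambda}$ is the envelope of [1] for the cost $\sum_j\lambda_j\ell_j$, and

$$\mathcal{RA}^\sigma_Q\subseteq\mathcal{RA}^\sigma_{Q;\lambda}.\tag{3}$$

### C. Computational Problems

An instance consists of the above data, a state $x_0$, a tolerance $\sigma\in(0,1]$ and a rational factor $\kappa>1$.

**Problem 1 (Envelope).** Accept if $x_0\in\mathcal{RA}_1$. Reject if $x_0\notin\mathcal{RA}^\sigma_\kappa$.

**Problem 2 (Tuning).** Accept if $x_0\in\mathcal{RA}_{1;\lambda}$ for every $\lambda\in\Sigma_K$. Reject if $x_0\notin\mathcal{RA}^\sigma_{\kappa;\lambda}$ for some $\lambda\in\Sigma_K$.

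Either answer is allowed in the remaining cases. Problem 2 is an approximate feasibility test for multi-parameter synthesis, where the safety requirement is that one given state be excluded from the envelope.

**Assumption 1.** The state and input dimensions are fixed. The instance has *size* $N\ge2$ in the following sense.

1. The input length, $K$, $T$, $1/\sigma$ and $1/(\kappa-1)$ are at most $N$, and $T\ge1$.
2. The sets $\mathbb A,\mathbb B$ are boxes or balls. These sets, $x_0$ and $\{g_{\mathbb C}\le1\}$ lie within distance $N$ of the origin.
3. The functions $f,\ell_j,g_{\mathbb C},g_{\mathbb T}$ are $N$-Lipschitz and have norm at most $N$ at the origin. They can be evaluated to accuracy $\nu$ in time $(N/\nu)^{O(1)}$.
4. For some $\omega\ge0$ with $e^{\omega T}\le N$, and all $x,x',a,b$,
$$(x-x')\cdot\big(f(x,a,b)-f(x',a,b)\big)\le\omega|x-x'|^2.$$

The last condition limits the growth of perturbations, so that a grid of polynomial size resolves the plant.

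## III. Computing the Envelope with Adaptive Budget Counters

### A. Finite Games

A *finite game* $\mathcal G$ is a directed acyclic graph with an initial vertex and $|\mathcal G|$ edges. Each nonterminal vertex belongs to A or B, and its owner chooses the next edge. Edges carry cost vectors in $[0,\infty)^K$, and terminal vertices are marked *landed* or *failed*. Player A *wins with budget $Q$* if she can force a landed vertex with every accumulated cost at most $Q$.

Deterministic rounding of accumulated costs produces errors that grow with the length of the play. Unbiased rounding avoids this, but with many counters a few will still drift. We let the players refine exactly those counters.

For a game with $k$ costs and $\epsilon\in(0,1]$, set

$$\theta:=\epsilon/10,\qquad h:=\theta^2/12.$$

The *rounding game* keeps, for each $j$, a level $l_j\in\mathbb N$ and a counter $\hat z_j\in h2^{-l_j}\mathbb N$. Both start at zero. Each player starts with $k$ tokens. A step has three phases.

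1. First A and then B may spend tokens, one at a time. Each token raises one level by one.
2. The owner of the current vertex chooses an edge, with cost $c$.
3. Independently for each $j$, the counter becomes $\hat z_j+c_j$, rounded without bias to an adjacent multiple of $h2^{-l_j}$.

Play stops at a terminal vertex or when some counter exceeds $1+\epsilon/2$. Player A wins if it stops at a landed vertex with no counter above $1+\epsilon/2$. Let $W$ denote her optimal winning probability as a function of the position.

> **Algorithm 1.** Input: $\mathcal G$ and $\kappa$.
>
> 1. If $\kappa\le2$, set $k=K$ and $\epsilon=\kappa-1$.
> 2. If $\kappa>2$, split the costs into $k=\lceil K/\lfloor\kappa/2\rfloor\rceil$ groups of size at most $\lfloor\kappa/2\rfloor$. Replace each group by its average, and set $\epsilon=1$.
> 3. Compute $W$ by backward induction.
> 4. Accept if and only if $W>1/2$ at the initial position.

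**Theorem 1.** *For every finite game and every $\kappa>1$, Algorithm 1 uses $2^{O(1+E(K,\kappa))}K|\mathcal G|$ arithmetic operations. Moreover:*

*(i) If A wins with budget $1$, the algorithm accepts.*

*(ii) If the algorithm accepts, the table $W$ yields a deterministic strategy with which A wins with budget $\kappa$.*

*Proof.* See Appendix A.

Probabilities appear only inside the table. The strategy in (ii) succeeds on every play, and the number of table entries per vertex does not depend on the plant or the horizon.

### B. Continuous Plants

**Theorem 2.** *Under Assumption 1, Problems 1 and 2 can be solved deterministically in time*

$$2^{O(E(K,\kappa))}N^{O(1)}=\Big(\frac{\kappa}{\kappa-1}\Big)^{O(K)}N^{O(1)}.$$

*The implied constants do not depend on $K$ or $\kappa$. When the algorithm for Problem 1 accepts, it provides a sampled-data controller witnessing $x_0\in\mathcal{RA}^\sigma_\kappa$.*

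*Proof.* See Appendix B.

Consequently, $O(\log N)$ components can be handled to any fixed relative accuracy in polynomial time. For arbitrary $K$, polynomial time gives a factor of order $K/\log K$.

## IV. A Matching Lower Bound for Linear Plants with Convex Costs

### A. Main Result

Consider the eleven-state plant

$$\dot\xi_1=1,\quad \dot\xi_2=2\xi_1/T,\quad \dot p=b-p,\quad \dot r^0=a^0,\quad \dot r^1=a^1,\quad \dot y=a^2.\tag{4}$$

The disturbance $b$ lies in the unit disc of $\mathbb R^2$. The controls satisfy $a^0,a^1\in[-1,3]^3$ and $a^2\in[-1,1]$. The plant is linear and time-invariant, with a constant drift. After rescaling $\xi_2$, it is the same for all instances.

An instance is *linear-convex* if its plant is (4), $x_0=0$, and each of $g_{\mathbb C},g_{\mathbb T},\ell_j$ is a maximum of explicitly listed rational affine functions.

The *randomized exponential time hypothesis* (rETH) [18], [19] states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\gamma m})$.

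**Theorem 3.** *Assume rETH. The following hold for both Problems 1 and 2, for randomized algorithms, and even on linear-convex instances.*

*(i) Let $\kappa(K)>1$ be rational and computable in time polynomial in $K$. Suppose that $E_K:=E(K,\kappa(K))$ satisfies $E_K/\log K\to\infty$, and $E_{K+1}\le2E_K$ for large $K$. Then no algorithm achieves factor $\kappa(K)$ in time $2^{o(E_K)}N^{O(1)}$.*

*(ii) No polynomial-time algorithm achieves a factor $o(K/\log K)$.*

*Proof.* See Appendix E.

Theorems 2 and 3 give the following examples, with the lower bounds conditional on rETH.

| Factor $\kappa$ | Time, up to $N^{O(1)}$ |
|---|---|
| $1+1/K$ | $2^{\Theta(K\log K)}$ |
| any constant above $1$ | $2^{\Theta(K)}$ |
| $\lceil K^\alpha\rceil+1$, rational $\alpha\in(0,1)$ | $2^{\Theta(K^{1-\alpha})}$ |

**Remark 1.** The disturbance is essential. If $\mathbb B$ is a single point, the Euler discretization of a linear-convex instance is a linear program for each landing step. Problem 1 can then be solved in polynomial time for all $K$ and $\kappa$.

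### B. Cost Trees

In a convex game, Player A can blend her options, so a reduction cannot rely on forcing her to make a discrete choice. We use an intermediate model in which blending is the intended behavior.

**Definition 2.** A *cost tree* is a rooted tree with $V$ nodes and all leaves at depth $D\ge1$. The children of each internal node $v$ are partitioned into nonempty sets $\Gamma(v,0)$ and $\Gamma(v,1)$. Each leaf has a rational cost $c(v)\in[0,\bar c]^K$, where $\bar c\ge1$.

A *selection* picks one child in each $\Gamma(v,\beta)$. Descending from the root with fair bits $\beta$ then gives a random leaf. With $0^{-1/2}=\infty$, put

$$\rho_\lambda:=\min_{\text{selections}}\mathbb E\big[(\lambda\cdot c)^{-1/2}\big].$$

The tree is *heavy* if, for some $\lambda\in\Sigma_K$ and some selection, every reachable leaf has $\lambda\cdot c\ge1$. It is *light* if $\rho_\lambda^2\ge2\kappa-1$ for every $\lambda\in\Sigma_K$.

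To interpret $\rho_\lambda$, suppose A carries a stake down the tree, starting with $1$. At each node she replaces it by two nonnegative stakes with the same average. Player B picks one of them and a corresponding child. At the leaf, A pays the squared stake times $c$. She can then keep the $\lambda$-weighted payment at or below $\rho_\lambda^{-2}$.

**Proposition 1.** *For every $\gamma>0$, every sufficiently large integer $C$ has the following property for all large $m$. Suppose that*

$$E(K,\kappa)\ge Cm,\qquad \max\Big\{K,\ \frac1{\kappa-1},\ \text{bit length of }\kappa\Big\}\le2^{m/C}.\tag{5}$$

*Then a randomized algorithm maps a 3-CNF formula on $m$ variables, in time $2^{\gamma m}$, to a cost tree with $V,\bar c\le2^{\gamma m}$. If the formula is satisfiable, the tree is heavy. Otherwise, it is light with probability at least $9/10$.*

*Proof.* See Appendix C.

**Proposition 2.** *A cost tree can be converted to a linear-convex instance with the same $K$ such that:*

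*(i) if the tree is light, then $x_0\in\mathcal{RA}_1$;*

*(ii) if the tree is heavy, then $x_0\notin\mathcal{RA}^\sigma_{\kappa;\lambda}$ for some $\lambda\in\Sigma_K$.*

*The conversion time and the size $N$ are polynomial in the input length, $\bar c$, $K$, $\kappa$ and $1/(\kappa-1)$.*

*Proof.* See Appendix D.

Both propositions are unconditional. The hypothesis rETH is used only in deducing Theorem 3.

## V. Conclusion

For plants satisfying Assumption 1, the envelope with $K$ component budgets can be approximated within factor $\kappa$ in time $(\kappa/(\kappa-1))^{O(K)}N^{O(1)}$. Under rETH, the exponent has the right order in the regimes covered by Theorem 3, even with linear dynamics and convex costs. Under the same hypothesis, the efficiency of one-parameter bisection does not extend to general weight tuning, and no polynomial-time method improves on the factor $K$ of a single summed cost by more than order $\log K$.

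These are worst-case statements. The hard instances have many constraint facets, and they do not show that any particular aircraft model is hard. The constants in Algorithm 1 are large and have not been optimized, and the degree of the polynomial grows with the plant dimension. The best constant in the exponent remains open.

## Appendix A: Proof of Theorem 1

**Grouping.** Let $\kappa>2$. If every cost is at most $1$, so is every group average. If every group average is at most $2$, every cost is at most $\kappa$. Also $k\le1+4K/\kappa\le1+4E(K,\kappa)$.

For $\kappa\le2$, we have $\kappa/(\kappa-1)\ge\max\{2,1/\epsilon\}$. It therefore suffices to prove (i) and (ii) with factor $1+\epsilon$ for $k$ costs, using $(C_0/\epsilon^2)^k|\mathcal G|$ operations for an absolute constant $C_0$.

**Operation count.** Since $\sum_jl_j\le2k$, there are at most $\binom{3k}k\le8^k$ level vectors. For each of them, the number of counter vectors with entries at most $3/2$ is at most

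$$\prod_j(2\cdot2^{l_j}/h)\le(8/h)^k.$$

There are $(k+1)^2$ token counts, at most $k+1$ options at a token decision, and at most $2^k$ rounding outcomes per edge. This gives the count.

**A monitoring rule.** Let $z_j$ be the true accumulated cost, and put $\theta_i=\theta(3/4)^i$. Either player can use the following rule. Let $i_j$ be the number of tokens that this player has spent on $j$. Let $e_j$ be the sum of the rounding errors of counter $j$ since the last such token, or since the start. Whenever $|e_j|\ge\theta_{i_j}$ in phase 1, the player spends a token on $j$. This increases $i_j$ and resets $e_j$.

Suppose the rule has been followed in all steps so far. Since $l_j\ge i_j$, each rounding error is at most $h2^{-i_j}$ in magnitude. Hence $|e_j|\le\theta_{i_j}+h2^{-i_j}$, and

$$|\hat z_j-z_j|\le\sum_{i\ge0}(\theta_i+h2^{-i})=4\theta+2h<\epsilon/2.\tag{6}$$

Let $\bar z_j$ be the sum of $\min\{c_j,1\}$ over the completed steps. Before any step, (6) and the stopping rule give $z_j\le2$. Thus $\bar z_j\le3$ after it. Define

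$$\Psi:=\frac1k\sum_{j=1}^k\Big(i_j+\frac{e_j^2}{\theta_{i_j}^2}+\frac{3-\bar z_j}{12}\Big).$$

Then $\Psi\ge0$, and initially $\Psi=1/4$. The number of tokens spent or currently due is at most $k\Psi$. The rule can therefore be continued whenever $\Psi<1$.

A token spent under the rule does not increase $\Psi$, and the opponent's tokens do not change it. In phase 3, the old counter lies on the current grid. The rounding error thus has mean zero and variance at most

$$h2^{-l_j}\min\{c_j,1\}\le\theta_{i_j}^2\min\{c_j,1\}/12.$$

So the conditional expectation of $\Psi$ does not increase in phase 3.

**(i)** Let A combine her winning strategy with the monitoring rule. Whatever B does, $\Psi$ stopped on reaching $1$ is a nonnegative supermartingale. It reaches $1$ with probability at most $1/4$. Otherwise (6) holds throughout, $z_j\le1$ for all $j$, and A wins the rounding game. Hence $W\ge3/4$ initially.

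**(ii)** While playing $\mathcal G$, Player A simulates the rounding game as follows.

- She chooses her own tokens and edges optimally for $W$.
- She copies B's actual edges, and spends B's tokens for him by the monitoring rule.
- With $\Psi$ computed for B, she chooses a rounding outcome that does not decrease $W-\Psi$.

Such an outcome exists, because in phase 3 the mean of $W$ is unchanged and the mean of $\Psi$ does not increase. No other move decreases $W-\Psi$.

Thus $W-\Psi>1/4$ throughout. In particular $\Psi<1$, so the rule can always be followed. At the end, $W\in\{0,1\}$ and $\Psi\ge0$ force $W=1$. The vertex is landed, and (6) gives $z_j<1+\epsilon$ for all $j$.

Finally, backward induction uses only maxima, minima and averages. Numerical errors therefore grow at most additively along a play. The margins of $1/4$ allow $W$ to be stored with $O(k+\log|\mathcal G|)$ bits. ∎

## Appendix B: Proof of Theorem 2

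Put $\varsigma=(\kappa-1)/(\kappa+3)$ and $\kappa'=(\kappa+1)/2$. Then

$$(1+\varsigma)\kappa'=\kappa-\varsigma,\qquad 1/\varsigma\le5N,\qquad E(K,\kappa')\le2E(K,\kappa).\tag{7}$$

**The finite game.** Take a time step $\nu$ dividing $T$, finite $\nu$-nets $\hat{\mathbb A}\subseteq\mathbb A$ and $\hat{\mathbb B}\subseteq\mathbb B$, and a state grid of mesh $\nu^2$ through $x_0$. At step $i$ and grid state $\hat x$, apply the first of these rules that is applicable.

1. If $g_{\mathbb C}(\hat x)>\sigma/2$, the play has failed.
2. If $g_{\mathbb T}(\hat x)\le\sigma/2$, it has landed.
3. If $i\nu=T$, it has failed.
4. Otherwise, A picks $\hat a\in\hat{\mathbb A}$ and then B picks $\hat b\in\hat{\mathbb B}$. The cost is $\nu\ell(\hat x)$, and the next state is $\hat x+\nu f(\hat x,\hat a,\hat b)$ rounded to the grid.

Functions are evaluated to accuracy $\nu$, keeping costs nonnegative. These errors are absorbed in the estimates below, where the bounds $N^{O(1)}$ do not depend on $\nu$.

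**Tracking.** Run (2) alongside a finite play, and let $e_i=\mathrm x(i\nu)-\hat x_i$. Write $F_i(a,b)=e_i\cdot f(\hat x_i,a,b)$. Suppose that $|e_i|\le1$ and that, during step $i$,

$$F_i(\mathbf a(t),\mathbf b(t))\le F_i(\hat a,\hat b)+N^{O(1)}\nu.\tag{8}$$

Both velocities are $N^{O(1)}$ during the step. Expanding the square and using Assumption 1(4) gives

$$|e_{i+1}|^2\le(1+2\omega\nu)|e_i|^2+N^{O(1)}\nu^2.$$

Since $e_0=0$ and $e^{2\omega T}\le N^2$, induction gives $|e_i|^2\le N^{O(1)}\nu\le1$ for small $\nu$. A suitable $\nu=N^{-O(1)}$ therefore ensures the following until the finite play ends. The continuous and discrete values of $g_{\mathbb C}$ and $g_{\mathbb T}$ differ by less than $\sigma/2$, including over the following time step. The accumulated costs differ by at most $\varsigma$.

Either player can enforce (8).

*Player A* applies a constant control attaining $\min_{\hat{\mathbb A}}\max_{\hat{\mathbb B}}F_i$. She takes $\hat a$ from her finite strategy and supplies the reply $\hat b$ that maximizes $F_i(\hat a,\cdot)$. Hence a finite strategy winning with budget $\kappa-\varsigma$ gives a sampled-data controller witnessing $x_0\in\mathcal{RA}^\sigma_\kappa$.

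*Player B* lets $\mathbf b(t)$ be the first minimizer of $F_i(\mathbf a(t),\cdot)$ in $\hat{\mathbb B}$. He supplies the move $\hat a$ attaining $\max_{\hat{\mathbb A}}\min_{\hat{\mathbb B}}F_i$, and takes $\hat b$ from his finite strategy. After the finite play ends, he uses a constant input. This is a nonanticipative strategy.

If $x_0\in\mathcal{RA}_1$, some control lands within budget against this strategy, at a time $\tau$. The accompanying finite play then lands by step $\lfloor\tau/\nu\rfloor$, with costs at most $1+\varsigma$. This holds for every finite strategy of B. Finite games are determined, so A wins with budget $1+\varsigma$.

Divide the finite costs by $1+\varsigma$ and apply Theorem 1 with factor $\kappa'$. By (7), this solves Problem 1 in the stated time.

**Problem 2.** We construct $\Lambda\subseteq\Sigma_K$ such that every $\lambda\in\Sigma_K$ satisfies $\lambda\le\kappa'\lambda'$ componentwise for some $\lambda'\in\Lambda$.

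If $\kappa'\le2$, let $d=\lceil K/(\kappa'-1)\rceil$, and take all points of $\Sigma_K$ whose entries are multiples of $1/(d+K)$. Rounding $d\lambda$ up and padding its sum to $d+K$ proves the property. There are at most $\binom{d+2K}K$ such points.

If $\kappa'>2$, group the indices as in Algorithm 1. Apply the factor-two construction to the group totals, and spread each group's weight evenly. In both cases $|\Lambda|\le2^{O(1+E(K,\kappa))}$.

For each $\lambda'\in\Lambda$, solve Problem 1 for the single cost $\lambda'\cdot\ell$ with factor $\kappa/\kappa'$. Each call takes time $N^{O(1)}$. Accept if all calls accept. They all do so in the accepting case of Problem 2. Conversely, if they all accept, then for every $\lambda$ and its corresponding $\lambda'$,

$$x_0\in\mathcal{RA}^\sigma_{\kappa/\kappa';\lambda'}\subseteq\mathcal{RA}^\sigma_{\kappa;\lambda}.\qquad∎$$

## Appendix C: Proof of Proposition 1

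Choose a large power of two $s$, depending on $\gamma$, and then take $C$ large depending on $s$. Split the variables into $s$ blocks of $m'=\lceil m/s\rceil$ bits, adding unused variables if needed.

Let $k$ be the largest power of two not exceeding $K/s$. For large $m$, (5) gives $K\ge C^2/2$, so $k\ge2$. Assign $k$ components, indexed by $(i,j)$, to block $i$. The remaining components have zero cost.

For $\pi,\mu\in\Sigma_k$, define

$$\Phi(\pi,\mu):=\sum_{j:\pi_j>0}\pi_j(\pi_j/\mu_j)^{1/2}.$$

The inequality $\sqrt z\ge1+\frac12\ln z$ and Pinsker's inequality $\sum_j\pi_j\ln(\pi_j/\mu_j)\ge\frac12\|\pi-\mu\|_1^2$ give

$$\Phi(\pi,\mu)\ge1+\tfrac14\|\pi-\mu\|_1^2.\tag{9}$$

Set $G=8s^4(\sqrt{2\kappa-1}-1)$.

**Step 1: A code in the simplex.** We construct vectors $\pi^w\in\Sigma_k$ for $w\in\{0,1\}^{m'}$. Their entries are multiples of $1/d$, for a power of two $d\le2^{2m/C}$. With probability at least $9/10$, they satisfy

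$$\big|\{w:\Phi(\pi^w,\mu)<1+G\}\big|\le k\qquad\text{for every }\mu\in\Sigma_k.\tag{10}$$

Put $\epsilon_0=2^{-18}s^{-8}$.

*Case $\kappa-1>\epsilon_0$.* Let $d$ be the least power of two with $d\ge m'+3$. Independently for each $w$, let $\pi^w$ be the empirical distribution of $d$ independent uniform samples from $\{1,\dots,k\}$.

For a fixed set $S$ with $|S|\le k/16$,

$$\Pr[\pi^w(S)>1/2]\le2^d16^{-d/2}=2^{-d}.$$

The probability that this happens for $k$ distinct words is at most $(2^{m'-d})^k\le8^{-k}$. By a union bound, with probability at least $1-4^{-k}$, no such $S$ has $k$ exceptional words.

Given $\mu$, take $S=\{j:\mu_j>16/k\}$. Positive entries of $\pi^w$ are at least $1/d$, so every nonexceptional word has

$$\Phi(\pi^w,\mu)\ge\tfrac18\sqrt{k/d}.$$

Here $E\le2K/(\kappa-1)\le4K/(\epsilon_0\kappa)$, so (5) gives $k\ge\epsilon_0Cm\kappa/(8s)$. Also $d\le4m$ and $(1+G)^2\le128s^8\kappa$. Thus (10) holds for large $C$.

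*Case $\kappa-1\le\epsilon_0$.* Let $q$ be the least power of two with $q\ge(\kappa-1)^{-1/4}$, so that $q\ge16$. Pair the $k$ coordinates. For each word and each pair, draw an independent uniform symbol $z\in\{0,\dots,q-1\}$, and give the pair the entries $\frac2k(z/q,\,1-z/q)$. Then $d=qk/2$ is a common denominator.

Two words agree on more than half of the pairs with probability at most $2^{k/2}q^{-k/4}\le q^{-k/8}$. Moreover,

$$\tfrac k8\log_2q\ge E/(128s)\ge2m'+4$$

for large $C$. With probability at least $15/16$, any two words therefore differ on at least half of the pairs. Their vectors are then at least $1/q$ apart in $\|\cdot\|_1$.

For any $\mu$, at most one word lies at distance less than $1/(2q)$. By (9), all the others satisfy

$$\Phi-1\ge\frac1{16q^2}\ge\frac{\sqrt{\kappa-1}}{64}\ge8s^4(\kappa-1)\ge G.$$

This proves (10).

**Step 2: The tree.** Let $u=\lceil2\log_2K\rceil$. Consider the following exchange between fair coins and a responder.

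1. The coins choose a uniform $u\times m'$ Toeplitz matrix $H$ over $\mathbb F_2$.
2. The responder announces $\varphi_1,\dots,\varphi_s\in\mathbb F_2^u$.
3. The coins choose four independent uniform block indices $i_1,\dots,i_4$.
4. The responder opens these blocks, giving one word $w_i$ for each distinct index.
5. The coins choose one of the four positions uniformly, with block index $i$. They then draw $j$ from $\pi^{w_i}$ using $\log_2d$ tosses.

The transcript is *invalid* if $Hw_{i'}\ne\varphi_{i'}$ for some opened block $i'$, or if the opened words falsify a clause contained in those blocks. Its cost is then $c=0$. Otherwise, $c$ has the single nonzero entry

$$c_{(i,j)}=s/\pi^{w_i}_j.$$

The internal nodes are the partial transcripts just before a toss. The set $\Gamma(v,\beta)$ is obtained by appending $\beta$ and, if a message is due, any possible message. Selections thus correspond to strategies of the responder.

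For large $C$ and $m$, we have $su\le m'$. Hence $V\le8s^4d\,2^{7m'}\le2^{9m/s}$, and we may take $\bar c=sd$. The construction takes time $2^{O(m/s)}$. Taking $s$ large gives the stated bounds.

**Step 3: Satisfiable formulas.** Let $w_1,\dots,w_s$ be a satisfying assignment, and let the responder answer according to it. With $\lambda_{(i,j)}=\pi_j^{w_i}/s$, every reachable leaf has $\lambda\cdot c=1$. The tree is heavy.

**Step 4: Unsatisfiable formulas.** Assume (10), and fix $\lambda$ and a selection. Write the part of $\lambda$ on block $i$ as $\omega_i\mu^i$, with $\mu^i\in\Sigma_k$ and $\sum_i\omega_i\le1$.

If some $\omega_i=0$, or if an invalid leaf is reachable, then $\mathbb E(\lambda\cdot c)^{-1/2}=\infty$. Otherwise, averaging over $j$ gives

$$\mathbb E(\lambda\cdot c)^{-1/2}=\mathbb E\big[(s\omega_i)^{-1/2}\Phi(\pi^{w_i},\mu^i)\big].\tag{11}$$

Let $\mathcal L_i$ be the set in (10) for $\mu^i$. A random Toeplitz matrix maps each fixed nonzero vector to a uniform vector. Since $s\binom k2 2^{-u}\le1/2$, the matrix $H$ is injective on every $\mathcal L_i$ with probability at least $1/2$.

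On this event, let $w_i^*$ be the unique preimage of $\varphi_i$ in $\mathcal L_i$, or any word if there is none. The assignment $w^*$ is fixed before item 3 of the exchange, and it falsifies some clause. With probability at least $s^{-3}$, all blocks of that clause are opened. Validity then forces some opened word to differ from $w_i^*$, and hence to lie outside $\mathcal L_i$. That block is chosen in item 5 with probability at least $1/4$.

Thus $\Phi\ge1+G$ in (11) with probability at least $1/(8s^3)$, and $\Phi\ge1$ always. The final index $i$ is uniform, so Jensen's inequality gives $\mathbb E(s\omega_i)^{-1/2}\ge1$. Also $(s\omega_i)^{-1/2}\ge1/s$. Therefore (11) is at least

$$1+G/(8s^4)=\sqrt{2\kappa-1},$$

and the tree is light. ∎

## Appendix D: Proof of Proposition 2

The plant plays $R$ rounds of the stake game described after Definition 2. The disturbance names a node by moving $p$. The registers $r^0,r^1$ carry the stakes, and $y$ incurs the payment.

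**Step 1: Parameters.** Note that $2^D\le V$. Set

$$\vartheta=\frac1{12V},\qquad \eta=\frac{\vartheta}{12V^3},\qquad B=V^2\bar c.$$

Choose integers $R_0\ge1$ and $L>\max\{\vartheta^{-2},(3D+4)/\eta\}$ such that

$$\Big(1-\frac{3D+4}{\eta L}\Big)^2>\kappa\Big(\frac1{2\kappa-1}+\frac B{R_0}\Big).\tag{12}$$

Polynomially large values suffice, because $1-\kappa/(2\kappa-1)=(\kappa-1)/(2\kappa-1)$. Put

$$R=KR_0^2,\qquad M=12L^2,\qquad \sigma=1/L,\qquad Q=\eta^2R\Big(\frac1{2\kappa-1}+\frac B{R_0}\Big).$$

The *check times* are $t_i=iL$ for $1\le i\le I:=R(D+1)$, and the horizon is $T=(I+1)L$. Check $i$ concerns depth $(i-1)\bmod(D+1)$, so each round consists of $D+1$ checks.

Number the nodes $v=0,\dots,V-1$. With $z=v/V$, give node $v$ the *mark*

$$u_v=\Big(\frac{1-z^2}{1+z^2},\ \frac{2z}{1+z^2}\Big).$$

The marks lie on the unit circle, at mutual distance at least $1/V=12\vartheta$. Give each pair $(v,\beta)$ the *address* $\alpha(v,\beta)=(2v+\beta)/(2V)\in[0,1]$.

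For $r\in\mathbb R^3$, write $r[\alpha]=r_1+r_2\alpha+r_3\alpha^2$. Register superscripts are read modulo two, and $\mathbf 1$ denotes an all-ones vector.

**Step 2: Constraints and costs.** For each check $i$ and each node $v$ at its depth, define the affine functions

$$\mathrm{in}_{i,v}=\begin{cases}\eta,&v\text{ is the root},\\ (r^{i-1}+L\mathbf 1)[\alpha(v',\beta)],&v\in\Gamma(v',\beta),\end{cases}$$

$$\mathrm{out}_{i,v}=\begin{cases}\tfrac12\big(r^i[\alpha(v,0)]+r^i[\alpha(v,1)]\big),&v\text{ is internal},\\ y,&v\text{ is a leaf}.\end{cases}$$

The polytope $\mathbb C_1$ is defined by $\|x\|_\infty\le2T$ and the inequalities

$$\mathrm{in}_{i,v}-\mathrm{out}_{i,v}\le\frac1L+M(T\xi_2-2t_i\xi_1+t_i^2)+M(1-u_v\cdot p).\tag{13}$$

Let $g_{\mathbb C}$ be the maximum, over all these constraints, of the left side minus the right side. Define

$$\ell_j=\frac1Q\max_{v\text{ leaf}}c_j(v)\big(y-M(1-u_v\cdot p)\big)_+,$$

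$$g_{\mathbb T}=\max\{g_{\mathbb C},\ T-\xi_1,\ \ell_1,\dots,\ell_K\}.$$

This is a linear-convex instance. Assumption 1 holds with $\omega=1/T$ and polynomial $N$.

Along every trajectory from $x_0=0$, the first bracket on the right of (13) equals $(t-t_i)^2$. Also $|p|\le1$ and $|\dot p|\le2$, and hence

$$1-u_v\cdot p\ge|p-u_v|^2/2\ge0.\tag{14}$$

**Step 3: Heavy trees.** Fix $\lambda$ and a selection witnessing heaviness. Player B chooses a node $v_i$ for each check, starting every round at the root. If $v_i$ is internal, he chooses $\beta$ maximizing $r^i(t_i)[\alpha(v_i,\beta)]$, and lets $v_{i+1}$ be the selected child in $\Gamma(v_i,\beta)$.

He applies $b=u_{v_i}$ on $[t_{i-1}+1,t_i+1)$, where $t_0=0$, and $b=0$ at other times. This is nonanticipative. Since $L\ge144$, for $|t-t_i|\le1$ we have

$$M(1-u_{v_i}\cdot p(t))\le24L^2e^{2-L}\le1/L.\tag{15}$$

Consider any control that lands with tolerance $\sigma$. It lands no earlier than $T-\sigma>t_I+1$. At each check time, (13) and (15) give

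$$\mathrm{out}_{i,v_i}\ge\mathrm{in}_{i,v_i}-3/L.$$

Register coordinates decrease at rate at most one, and addresses are nonnegative. Within a round, the choice of $\beta$ therefore gives

$$\mathrm{in}_{i+1,v_{i+1}}(t_{i+1})\ge r^i(t_i)[\alpha(v_i,\beta)]\ge\mathrm{out}_{i,v_i}(t_i).$$

So $y(t_i)\ge\eta-3(D+1)/L$ at each leaf check. Using $|\dot y|\le1$, (15) and $\lambda\cdot c(v_i)\ge1$, we obtain, for $|t-t_i|\le1$,

$$\lambda\cdot\ell(\mathrm x(t))\ge Q^{-1}\big(\eta-(3D+4)/L-|t-t_i|\big)_+.$$

Integrating over the $R$ leaf checks and using (12) gives

$$\lambda\cdot J\ge R\big(\eta-(3D+4)/L\big)^2/Q>\kappa.$$

This proves (ii).

**Step 4: Stakes for light trees.** At time $t_i-\vartheta$, Player A lets $v_i$ be a node, at the depth of check $i$, whose mark is nearest to $p$. Every other mark at that depth is at distance at least $6\vartheta$. By (14) and $|\dot p|\le2$, these other marks satisfy

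$$1-u_v\cdot p(t)\ge2\vartheta^2\qquad\text{for }|t-t_i|\le\vartheta.\tag{16}$$

At the start of each round, she chooses weights $\lambda$ as specified below. Define $\rho(v)=(\lambda\cdot c(v))^{-1/2}$ at leaves. At internal nodes, define

$$\rho(v,\beta)=\min_{v'\in\Gamma(v,\beta)}\rho(v'),\qquad \rho(v)=\tfrac12\big(\rho(v,0)+\rho(v,1)\big).$$

All these values lie in $(0,\infty]$, and the root value is $\rho_\lambda$.

The stake $\hat y_i$ is $1$ at the root. At an internal node she splits it into

$$\hat y_i^\beta=\hat y_i\,\rho(v_i,\beta)/\rho(v_i),\qquad\beta=0,1.$$

If $\rho(v_i)=\infty$, she instead assigns $2\hat y_i$ to one $\beta$ with $\rho(v_i,\beta)=\infty$, and zero to the other. The next stake is $\hat y_i^\beta$ if $v_{i+1}\in\Gamma(v_i,\beta)$. It is zero if $v_{i+1}$ is not a child of $v_i$.

Stakes at most double at each level, and $\hat y_i/\rho(v_i)$ never increases within a round. The round's payment $P=\hat y_i^2c(v_i)$, evaluated at its leaf, therefore satisfies

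$$0\le P_j\le B,\qquad \lambda\cdot P\le\rho_\lambda^{-2}\le1/(2\kappa-1).$$

Let $Y=P-\mathbf 1/(2\kappa-1)$, and let $X$ be the sum of $Y$ over the previous rounds. Player A takes $\lambda$ proportional to the positive part $X_+$, or arbitrary if $X_+=0$. Then $X_+\cdot Y\le0$, so

$$|(X+Y)_+|^2\le|X_++Y|^2\le|X_+|^2+KB^2.$$

After $R$ rounds, every component satisfies

$$\sum_{\text{rounds}}P_j\le\frac R{2\kappa-1}+B\sqrt{KR}=Q/\eta^2.\tag{17}$$

**Step 5: Realizing the stakes.** If $v_i$ is a leaf, put $\psi_i=0\in\mathbb R^3$. Otherwise, with $Z=2V\alpha-2v_i$, define $\psi_i$ by the polynomial identity

$$\psi_i[\alpha]=\eta\big((1-Z)\hat y_i^0+Z\hat y_i^1-(\hat y_i^0+\hat y_i^1)Z(Z-1)\big).$$

Addresses correspond to integer values of $Z$. This polynomial equals $\eta\hat y_i^\beta$ at $\alpha(v_i,\beta)$ and is nonpositive at every other address. Since $\hat y_i^0+\hat y_i^1\le V$, its coefficients have magnitude at most $12V^3\eta=\vartheta$.

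Each register stays at zero until its first use. For check $i$, Player A moves $r^i$ as follows, stopping at time $T$.

- On $[t_i-\vartheta,t_i]$, it moves linearly from $0$ to $\psi_i$.
- On $[t_i,t_{i+1}+\vartheta]$, it equals $\psi_i-(t-t_i)\mathbf 1$.
- It then returns linearly to $0$, arriving at $t_{i+2}-\vartheta$.

All rates lie in $[-1,3]$. Near a leaf check she sets $y(t)=(\eta\hat y_i-|t-t_i|)_+$, and elsewhere $y=0$. Since $\eta\hat y_i\le\vartheta$, this is a sampled-data controller. It respects the box constraint.

To verify (13), note that its left side is always at most $9L+12\le12L$. If $|t-t_i|>\vartheta$, its right side is at least $M\vartheta^2\ge12L$. By (16), the same holds if $|t-t_i|\le\vartheta$ and $v\ne v_i$.

It remains to consider $v=v_i$ and $|t-t_i|\le\vartheta$. At time $t_i$, the construction gives $\mathrm{in}_{i,v_i}\le\eta\hat y_i=\mathrm{out}_{i,v_i}$. In this window, $y$ and all register coordinates have speed at most one. Hence

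$$\mathrm{in}_{i,v_i}-\mathrm{out}_{i,v_i}\le6|t-t_i|\le1/L+M(t-t_i)^2,$$

where the last step uses $M/L\ge9$. Thus the trajectory stays in $\mathbb C_1$.

By (14), costs accrue only while $y>0$. At such times, (16) shows that only the leaf $v_i$ contributes, so $\ell_j\le c_j(v_i)y/Q$. Each round therefore adds at most $\eta^2P_j/Q$ to $J_j$, and (17) gives $J_j(T)\le1$. Finally, $\xi_1(T)=T$ and $y(T)=0$, so the trajectory ends in $\mathbb T$. This proves (i). ∎

## Appendix E: Proof of Theorem 3

Fix $\gamma>0$, and take $C\ge1/\gamma$ as in Proposition 1. For large $m$, (5) implies $\kappa\le K+1$. Propositions 1 and 2 then map a formula to a linear-convex instance of size $2^{O(\gamma m)}$, in time $2^{O(\gamma m)}$, with absolute implied constants.

By (3), both problems must reject this instance if the formula is satisfiable. If it is unsatisfiable, then with probability at least $9/10$ both must accept it. The error probability of a randomized algorithm for either problem can be reduced by repetition.

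**(i)** Given $m$, choose the least $K$ with $E_K\ge Cm$. Then $K\to\infty$ as $m\to\infty$, and $E_K\le2Cm$ for large $m$. Hence

$$\log K=o(m),\qquad \log_2\frac1{\kappa-1}\le\frac{E_K}K=o(m).$$

The bit length of $\kappa$ and the time to find $K$ are $K^{O(1)}=2^{o(m)}$. Thus (5) holds for large $m$.

An algorithm with running time $2^{o(E_K)}N^{O(1)}$ would decide 3-SAT in time $2^{O(\gamma m)+o(m)}$, with the implied constant independent of $\gamma$. Since $\gamma$ is arbitrary, this contradicts rETH.

**(ii)** Take $K=2^{\lfloor m/C\rfloor}$ and $\kappa=K/(Cm)$. Then $E(K,\kappa)\ge K/\kappa=Cm$, so (5) holds for large $m$. Moreover, $\kappa=\Theta(K/\log K)$. A polynomial-time algorithm with factor $o(K/\log K)$ would solve these instances for all large $m$, giving the same contradiction. ∎
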